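# The Value of Hindsight in Slow Thinking: Separation and Collapse of the Sampler Hierarchy for Bounded-Depth Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A slow thinking model is trained by sampling latent thoughts for a given text. Yang, Xu, Xiong and E proposed explanatory samplers, which read the whole text, in place of causal samplers, which read it from left to right. We determine how much this can gain when the latent model is free to adapt to its sampler. Our models are non-uniform constant-depth Boolean circuits that insert thoughts into the text, a class that contains constant-precision Transformers.

First, we prove an unconditional separation. For every $\epsilon>0$ there is a source of $T$-bit texts on which an explanatory sampler with barely more than $\log T$ thought tokens attains the entropy, which is $o(T)$. Every model with a causal sampler, $T^{1-\epsilon}$ thought tokens, polynomial size and polynomially many samples has loss at least $T-o(T)$. With lookahead $L$, the optimal loss in this class is $T-L\pm o(T)$.

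Second, we prove a collapse. Suppose a model with $b$ thought tokens has bounded KL divergence from the source, and its sampler has bounded $\chi^2$ error at about $b\log T\ll T$ evenly spaced prefixes. Then $O(b^2\log^2T)$ deterministic left-to-right thought tokens achieve any prescribed constant excess loss per token. For $b=T^{o(1)}$, this number of prefixes is optimal up to polylogarithmic factors.

## 1 Introduction

Yang, Xu, Xiong and E [1] describe slow thinking as a latent variable model. A latent model $P$ generates a text together with hidden thoughts. The likelihood of the text is a sum over all thoughts, and it is estimated by importance sampling from a sampler $Q$. The samplers form a hierarchy,

$$\text{identity}\subseteq\text{predictive}\subseteq\text{causal}\subseteq\text{explanatory}.$$

Current reasoning models sit at the bottom, and the first improvement proposed in [1] is to move to the top.

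The theoretical support for this proposal is that the posterior of a generic latent model is not causal [1, Section 3.6]. A causal sampler therefore has positive variance. However, the latent model is trained too, and it can choose thoughts that suit its sampler. If its thoughts are a deterministic function of the preceding text, then even the identity sampler is exact. So the following question is left open.

**Problem 1 (informal).** Optimize the latent model and the sampler together, under computational constraints. Can hindsight achieve a loss that no left-to-right thinking of comparable length achieves? When can it be replaced by left-to-right thinking?

We answer both parts for constant-depth Boolean circuits whose thoughts are inserted into the text.

1. **Separation (Theorem 3.1).** There is a source on which $\omega(\log T)$ thought tokens sampled with hindsight give loss $o(1)$ per token. With $T^{1-\epsilon}$ tokens sampled causally, polynomial size and polynomially many samples, the loss is $1-o(1)$ bits per token. This holds whatever the thoughts say and wherever they are placed, and it uses no complexity conjecture. The optimal loss is determined up to $o(T)$ for every amount of lookahead.

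2. **Training versus continuation (Corollary 3.4).** On the same source, no model within these bounds can continue a partial text noticeably better than chance, except at its very end. Thus an optimal explanatory loss does not imply predictive ability.

3. **Collapse (Theorem 4.1).** Suppose the sampler covers the posterior at enough evenly spaced prefixes. Then hindsight can be removed at a small cost in loss per token. The new thinking budget is polynomial in the old one, the number of prefixes, the coverage constant, the inverse accuracy and $\log T$. The number of prefixes required grows linearly with the model's KL divergence from the source.

4. **Threshold (Theorem 4.2).** For an exact model with $b=T^{o(1)}$ thought tokens, the transition from separation to collapse occurs at $b$ accurate prefixes, up to polylogarithmic factors.

### 1.1 Motivating Example

Consider a long document in cipher. It opens with a codebook, and the key is printed on its last line. A reader who looks at the end can note the key in the margin of the first page, and every line after the codebook is then predictable. A reader who proceeds in order must discover the key by thinking.

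We design the cipher so that a margin almost as long as the document does not help the second reader. The collapse theorem describes the opposite situation. If short explanations can be found for many initial parts of a document, then the explanation rarely needs revision, and it is enough to recompute it occasionally.

### 1.2 Overview

Section 2 defines the models. Section 3 presents the separation, and Section 4 presents the collapse. Section 5 discusses earlier work, and Section 6 concludes. The proofs are in the Appendices. Logarithms are in base 2 unless written $\ln$.

## 2 Slow Thinking Systems

This section fixes a finite-length version of the "pause to think" format of [1].

### 2.1 Latent Models and Samplers

Let $\Sigma$ and $\Gamma$ be fixed disjoint vocabularies for texts and thoughts, each of size at least 2. A text is $x\in\Sigma^T$. Its thoughts are $z=(z_1,\dots,z_T)$, where $z_t\in\Gamma^*$ is inserted before $x_t$, in *slot* $t$. A *budget* $b$ means that $\sum_t|z_t|\le b$. We store $z$ as a list of at most $b$ pairs (slot, token). So there are at most $2^K$ choices of $z$, where

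$$K=b\log(T|\Gamma|+1).$$

Circuits are non-uniform, with NOT gates and unbounded fan-in AND and OR gates. Their size $S$ is the number of wires. A circuit *outputs a distribution* by producing a label of at most $\log S$ bits, which an arbitrary fixed table converts to a distribution. Applying softmax to a vector of logits is an example.

**Definition 2.1.** A *system* of depth $d$, size $S$ and budget $b$ consists of two circuits within these bounds.

- The latent model $P$ reads the slot $t$, the text $x_{<t}$ and the thoughts so far. It outputs a distribution on $\Gamma\cup\Sigma$. A text token ends the slot.
- The sampler $Q$ reads a string $u\in\Sigma^{\le T}$, a slot $t\le|u|$ and the thoughts so far. It outputs a distribution on $\Gamma\cup\{\mathsf{next}\}$. The symbol $\mathsf{next}$ ends the slot.

Neither circuit emits a thought token once the budget is spent.

These circuits define distributions $P(z,x)$ and $Q(z|u)$. Write $\bar P(x)=\sum_zP(z,x)$ for the law of the text. Write $Q_*(\cdot|u)$ for the posterior of the thoughts in the first $|u|$ slots, given the prefix $u$.

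We can factor $P$ as

$$P(z,x)=\prod_t q(z_t\mid z_{<t},x_{<t})\;p(x_t\mid z_{\le t},x_{<t}).\tag{2.1}$$

Here $q$ is the probability of writing exactly $z_t$ and then some text token, and $p$ is the conditional law of that token. The *identity sampler* is $\prod_tq$.

**Remark 2.2.** The interleaved sequence $z_1x_1z_2x_2\cdots$ can be recovered from the list in constant depth. Transformers of constant depth, constant precision and polynomial width are computed by constant-depth polynomial-size circuits [2, Theorem 3.1]. So our lower bounds apply to these Transformers, which include the fixed-precision class defined in [1]. Our upper bounds are stated for circuits.

### 2.2 Loss and Lookahead

For a source $P_*$ on $\Sigma^T$, the $N$-sample loss is

$$\mathcal L_N(P,Q)=-\mathbb E\log\Big(\frac1N\sum_{i=1}^N\frac{P(Z^{(i)},X)}{Q(Z^{(i)}|X)}\Big),\qquad X\sim P_*,\quad Z^{(i)}\overset{\text{i.i.d.}}\sim Q(\cdot|X).$$

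This is the importance-weighted objective of [3], which [1] uses for training and evaluation. By Jensen's inequality, it is at least the cross entropy of $\bar P$, and hence at least $H(P_*)$.

**Definition 2.3.** A sampler has *lookahead* $L$ if, for every $t$ and all $x\in\Sigma^T$, the law of $Z_{\le t}$ under $Q(\cdot|x)$ depends only on $x_{\le t+L}$.

Lookahead $0$ means *causal*, and includes the predictive and identity samplers. Lookahead $T$ is no restriction and means *explanatory*.

## 3 Separation of the Sampler Hierarchy

This section shows that the gain from hindsight can be as large as the length of the text allows.

### 3.1 The Separation Theorem

**Theorem 3.1.** Fix $\epsilon\in(0,1)$ and an integer function $m=m(T)\to\infty$ with $m\le\frac12\log T$. There are constants $c>0$ and $d_0$ depending only on $\epsilon$, and for all large $T$ a source $P_*$ on $\{0,1\}^T$ with entropy $H\le T^{1-\epsilon/5}$, such that the following hold for every $0\le L\le T$.

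**(a)** Some system of depth $d_0$, size $T^{O(1)}$, budget $m\log T$ and lookahead $L$ has

$$\mathcal L_1\le T-L+H.$$

For $L=T$, this system has $\bar P=P_*$, its sampler is the exact posterior on every complete text of the source, and $\mathcal L_1=H$.

**(b)** Fix any depth $d$, and let $T$ be large enough in terms of $d$. Every system of depth $d$, size at most $T^{cm}$, budget at most $T^{1-\epsilon}$ and lookahead $L$ has

$$\mathcal L_N\ge T-L-\frac{4T}{\log T}\qquad\text{for all }N\le T^{cm}.$$

Since $m\to\infty$, part (b) covers all polynomial sizes and sampling sizes. The function $m$ may grow arbitrarily slowly.

The bound on $N$ is optimal up to the constant $c$. Indeed, add noise of rate $1/T$ to the text predictions of the explanatory model in (a). With $N=T^{m+1}$, its identity sampler guesses the correct thought except with probability $e^{-T}$, and the loss is $H+O(m\log T)$.

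### 3.2 The Source

A *table* is an array $A=(A_{j,u})_{j\in[m],u\in[n]}$ of $D$-bit strings. A *key* is $\sigma\in[n]^m$. Define

$$F_A(\sigma)=A_{1,\sigma_1}\oplus\cdots\oplus A_{m,\sigma_m}.$$

We model thinking by adaptive queries. A *$(B,d,S)$-process* on an input $x$ computes bits $\tau_j=C_j(x,\tau_{<j})$ for $j=1,\dots,B$, where each $C_j$ has depth at most $d$ and size at most $S$. Its *transcript* is $\tau(x)=(\tau_1,\dots,\tau_B)$.

**Theorem 3.2.** Fix $\alpha\in(0,1)$ and $d$, and put $\gamma=\alpha^2/100$. Let $n$ be large enough, let $800/\alpha^2\le m\le\log n$, and let $D\ge1$ be arbitrary. Every $(B,d,S)$-process with $B\le n^{1-\alpha}$ and $S\le n^{\gamma m}$ satisfies

$$\mathrm{TV}\big(\operatorname{law}\tau(A,F_A(\sigma)),\ \operatorname{law}\tau(A,y)\big)\le n^{-\gamma m},$$

where $A$, $\sigma$ and $y\in\{0,1\}^D$ are independent and uniform.

The string $F_A(\sigma)$ is much shorter than the table, so by itself it has a negligible effect on the loss per token. We stretch it by a tree construction in the manner of Goldreich, Goldwasser and Micali [4], with constant height and polynomial branching.

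Let $n$ be the largest power of 2 not exceeding $T^{1-\epsilon/2}$, and set

$$\kappa=m\log n,\qquad w=\lceil T^{\epsilon/4}\rceil,\qquad h=\lceil4/\epsilon\rceil,\qquad D=w\kappa.$$

Identify keys with $\kappa$-bit strings. Draw independent uniform tables $A^0,\dots,A^{h-1}$ and a uniform key $\sigma$.

Label the root of a complete $w$-ary tree of height $h$ by $\sigma$. A node at level $i$ with label $\sigma'$ gives its children the $w$ consecutive $\kappa$-bit pieces of $F_{A^i}(\sigma')$. The text is

$$X=(A^0,\dots,A^{h-1},\;Y,\;\sigma),\tag{3.1}$$

where $Y$ is the concatenation of the leaf labels, truncated so that $|X|=T$. There are enough leaves because $w^h\ge T$. The entropy is

$$H=hmnD+\kappa=O(T^{1-\epsilon/4}\log^3T).$$

**Proposition 3.3.** There is $c_1>0$, depending only on $\epsilon$, with the following property. Fix $d$ and let $T$ be large enough. Consider any $(B,d,S)$-process with $B\le T^{1-\epsilon}\log^2T$ and $S\le T^{c_1m}$. Its transcripts on $X_{\le T-\kappa}$ and on a uniform string are within total variation $T^{-c_1m}$.

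Thus, until the final $\kappa$ bits become visible, a sampler produces essentially the same thoughts as it would on noise.

### 3.3 Training versus Continuation

The first decoding method of [1, Section 3.3] samples thoughts for the prompt from $Q$ and then continues with $P$.

**Corollary 3.4.** Consider a system within the depth, size and budget bounds of Theorem 3.1(b), with any lookahead. Let $X\sim P_*$ and $t\le T-\kappa$. Draw thoughts from $Q(\cdot|X_{<t})$, and run $P$ in slot $t$ until it emits a text token. This token equals $X_t$ with probability at most $\frac12+T^{-cm}$.

This applies in particular to the system of Theorem 3.1(a), which has the optimal loss and generates the source exactly.

## 4 Collapse of the Sampler Hierarchy

The explanatory sampler of Section 3 is accurate on complete texts, but cannot be accurate on their prefixes. This section shows that, for a model close to its source, such a failure on prefixes is necessary for a large separation.

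### 4.1 Samplers That Cover Many Prefixes

For $M\ge1$, define the coverage defect at a prefix $u$ by

$$\eta_M(u)=\sum_z\big(Q_*(z|u)-M\,Q(z|u)\big)_+.$$

For $M=1$ this is total variation. The inequality $(a-M)_+\le a^2/(4M)$ gives

$$\eta_M(u)\le\frac{1+\chi^2\big(Q_*(\cdot|u)\,\|\,Q(\cdot|u)\big)}{4M}.$$

So the defect is small whenever $M$ is large compared with the $\chi^2$ divergence that governs the scaling laws of [1].

A latent model has *deterministic thoughts* if each of its next-token distributions is either a point mass on $\Gamma$ or is supported on $\Sigma$. Its identity sampler is then the exact posterior.

**Theorem 4.1.** Let $(P,Q)$ be a system of depth $d$, size $S$ and budget $1\le b\le T$. Let $P_*$ be any source with $\Delta=\mathrm{KL}(P_*\|\bar P)<\infty$. Let $M\ge1$ and $1/\delta\ge2$ be integers, and let $R$ be a divisor of $T$. Assume that

$$\frac{K(1+\Delta)}{\delta^2}\le R\le\frac{\delta^2T}{\ln(M/\delta)},\qquad\frac1R\sum_{r=0}^{R-1}\mathbb E_{P_*}\,\eta_M(X_{\le rT/R})\le\delta.$$

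Then there is a latent model with deterministic thoughts, depth $d+O(1)$, size $\mathrm{poly}(S,T,M/\delta)$ and budget

$$Rb\log T\cdot\mathrm{poly}(M/\delta),$$

whose loss with the identity sampler satisfies

$$\mathcal L_1\le H(P_*)+11\,\delta\log(e|\Sigma|/\delta)\cdot T.$$

The same statement holds if threshold gates are allowed in all circuits.

For constant $\Delta,M,\delta$ and $R=\Theta(K)$, the new budget is $O(b^2\log^2T)$.

The idea is that the text carries at most $K$ bits of information about the thoughts. If it is cut into many more than $K$ blocks, most blocks carry almost none. Thoughts sampled at the start of such a block remain adequate until its end.

### 4.2 The Number of Prefixes

**Theorem 4.2.** Fix $\epsilon\in(0,1)$ and an integer function $m\to\infty$ with $m\le\frac14\log T$. Let $R\le T^{\epsilon/2}$ divide $T$. For large $T$ there is a source on $\{0,1\}^T$ with entropy $o(T)$ such that:

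1. A system of constant depth, polynomial size and budget $Rm\log T$ has $\bar P=P_*$. Its sampler is the exact posterior at all source prefixes of lengths $rT/R$, for $0\le r\le R$.
2. Every causal system of constant depth, polynomial size and budget $T^{1-\epsilon}$ has $\mathcal L_N\ge T-o(T)$ for polynomial $N$.

### 4.3 Summary

Consider an exact model of constant depth and polynomial size, with a budget $b$ between $\omega(\log T)$ and $T^{o(1)}$. The table shows the causal budget required for a small constant excess loss per token.

| Where the explanatory sampler is exact | Causal budget |
|---|---|
| Complete texts | Can exceed $T^{1-\epsilon}$ |
| $b/\omega(\log T)$ evenly spaced prefixes | Can exceed $T^{1-\epsilon}$ |
| $Cb\log T$ evenly spaced prefixes, $C$ a large constant | $O(b^2\log^2T)$ suffices |

## 5 Related Work

**Samplers and plans.** The hierarchy and the thought format come from [1], which compares samplers for a fixed latent model. Sandon et al. [5] separate models that retain a plan from planless models, in query models and under the planted clique conjecture. They also learn plans using a component that sees the answer. Both sides of our separation retain their thoughts, and they differ in what the sampler may read.

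**Limits of sequential generation.** Lin et al. [6] give complexity-theoretic limitations of autoregressive models. Agrawal et al. [7] and Arnon et al. [8] characterize obstructions to efficient sequential sampling. Printing the output of a hard function before its input is a standard device in this literature [7], and (3.1) uses it. Our contribution is to make the gap unconditional and nearly maximal against almost linear thinking, with a barely superlogarithmic key.

**Bounded-depth circuits.** The proof of Theorem 3.2 builds on Rossman's method for $k$-clique [9], which locates a gate that depends on an intermediate part of a planted pattern. Average-case hardness of planted XOR for a single constant-depth circuit was recently proved in [10, 11]. Theorem 3.2 concerns the entire transcript of $n^{1-\alpha}$ adaptively chosen circuits, a computation whose total depth is polynomial. Related unconditional results include cryptography against constant-depth circuits [12] and lower bounds for interactive compression of parity [13]. XORing secretly chosen pieces of public randomness goes back to Maurer [14].

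**Prediction.** The information count in Theorem 4.1 is related to the argument of Sharan et al. [15] for prediction with a short memory. The construction also uses weighted majority [16] with subsampled feedback, as in label-efficient prediction [17].

## 6 Conclusion

For constant-depth Boolean models with inserted thoughts, the sampler hierarchy remains strict after the latent model is optimized. A barely superlogarithmic explanation can be worth more than almost linear left-to-right thinking. When the model is close to its source and its sampler covers enough prefixes, the advantage in loss per token can instead be recovered with polynomial overhead. This suggests evaluating explanatory samplers on truncated texts as well as on complete ones.

Our source is synthetic, and the results concern attainable losses rather than training dynamics. The separation is not proved for threshold circuits or logarithmic precision, where it would require new circuit lower bounds. It also remains open whether the quadratic overhead in the collapse is necessary.

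## Appendix A. Thinking as Adaptive Queries

A run of a sampler or latent model on a given text passes through states $(t,i)$, where $t$ is the slot and $i$ is the number of thought tokens written. No state is visited twice. So we can implement the run with one independent uniform coin $\omega_{t,i}\in[0,1]$ per state, using inverse transform sampling. When $P$ is run as an identity sampler, choosing any text token is read as $\mathsf{next}$.

**Lemma A.1.** Consider a system of depth $d$, size $S$ and budget $b\le T$, and fix the coins. Given the text and the first $i$ thought tokens with their slots, a circuit of depth $d+O(1)$ and size $T^{O(1)}S^2$ computes the next thought token and its slot. It can restrict the search to slots up to a given $t$, and report that there is none. The same holds for a run that switches from $Q$ to $P$ at a prescribed slot.

*Proof.* With the coin fixed, the chosen symbol is a fixed function of a label of at most $\log S$ bits. It is therefore computed by DNFs of size $O(S\log S)$.

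Evaluate the choice at state $(t',i)$ in parallel for all slots $t'$ from that of the $i$-th token up to $t$, starting at slot 1 if $i=0$. Return the first slot at which a thought token is chosen. The list does not change before that slot, so this agrees with the sequential run. ∎

## Appendix B. Proof of Theorem 3.2

Let $\mathcal R_p$ be the random restriction that independently leaves each variable free with probability $p$, and otherwise fixes it uniformly. Write $\mathrm{DT}$ for decision tree depth. We use two published results.

- **Switching lemma** [18]. A DNF $g$ of width $k$ satisfies $\Pr_{\rho\sim\mathcal R_p}[\mathrm{DT}(g|_\rho)\ge t]\le(5pk)^t$.
- **Criticality** [19, Theorem 1.1]. For fixed $d$, a circuit $g$ of depth $d$ and size $S\ge2$ satisfies $\Pr_{\rho\sim\mathcal R_p}[\mathrm{DT}(g|_\rho)\ge t]\le(p\lambda)^t$ for all $p$ and $t$, with $\lambda=O_d(\log^dS)$. The cited theorem concerns formulas, and such a circuit unfolds to a formula of size at most $S^d$.

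By padding, assume $B=\lfloor n^{1-\alpha}\rfloor$.

### B.1 Two Cubes of Inputs

Take a table $A$, a string $y$, a key $\sigma$ and strings $v_1,\dots,v_m\in\{0,1\}^D$. For $J\subseteq[m]$, let $X^J$ be $(A,y)$ with $A_{j,\sigma_j}$ replaced by $v_j$ for each $j\in J$.

In the *free cube*, $A,y,\sigma,v_1,\dots,v_m$ are independent and uniform. In the *planted cube*, they are conditioned on $v_1\oplus\cdots\oplus v_m=y$. The planted cube has two properties.

**(P1)** Its vertex $X^{[m]}$ has the law of $(A,F_A(\sigma))$ for uniform $A$ and $\sigma$. Indeed, $(v_j)_j$ is still uniform and independent of $(A,\sigma)$, so the modified table is uniform and independent of $\sigma$.

**(P2)** For each $i$, the face $(X^J)_{J\not\ni i}$ has the same joint law as in the free cube. Indeed, all the variables other than $v_i$ remain independent and uniform. In particular, $X^J$ is uniform for every $J\ne[m]$.

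For a function $f$ of the input, with values in any set, define the random set

$$\mathrm{Rel}(f)=\{i\in[m]:f(X^J)\ne f(X^{J\triangle\{i\}})\text{ for some }J\}.$$

**Lemma B.1.** Fix $d'$, and let $n$ be large enough. Let $g$ be an OR of at most $2^B$ circuits, each of depth at most $d'$ and size at most $n^{2\log n}$. In the free cube,

$$\Pr\big[|\mathrm{Rel}(g)|\ge m/8\big]\le n^{-\alpha^2m/40}.$$

*Proof.* We first generate the free cube in another way. Draw independent uniform tables $A^{(0)},A^{(1)}$ and a uniform $y$. For $\xi\in\{0,1\}^{m\times n}$, let $A(\xi)$ have entries $A^{(\xi_{j,u})}_{j,u}$.

Put $p=n^{-1+\alpha/2}$. Draw $\rho\sim\mathcal R_p$ on the variables $\xi$, and complete it uniformly. Independently for each row $j$, choose $\sigma_j$ uniformly among the free positions of that row, or uniformly in $[n]$ if there are none. Finally set

$$A=A(\xi),\qquad v_j=A^{(1-\xi_{j,\sigma_j})}_{j,\sigma_j}.$$

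The completed $\xi$ is independent of the set of free positions, and $\sigma$ is uniform by symmetry. Given $(\xi,\sigma)$, the variables $A,v,y$ are independent and uniform. So this is the free cube. Its vertices arise by flipping subsets of the bits $\xi_{j,\sigma_j}$.

Fix $A^{(0)},A^{(1)},y$. Every input bit of $g$ is now a constant or a literal in $\xi$. Let $\lambda=(\log n)^{O(d')}$, with $\lambda\ge1$, bound the criticality of the circuits that form $g$. Sample $\rho$ as $\mathcal R_{1/(2\lambda)}$ followed by $\mathcal R_{2\lambda p}$.

After the first stage, each circuit has decision tree depth below $2B$, except with probability $2^{-2B}$. By a union bound, $g$ becomes a DNF of width $2B$, except with probability $2^{-B}$.

Put $t=\lceil(\alpha/8)\log n\rceil$. By the switching lemma, the second stage leaves this DNF with decision tree depth at least $t$ with probability at most

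$$(20\lambda pB)^t\le(20\lambda n^{-\alpha/2})^t\le n^{-\alpha t/4}\le n^{-\alpha^2m/32}.$$

The last inequality uses $m\le\log n$. By the Chernoff bound, every row has at least $n^{\alpha/2}/2$ free positions, except with probability $m\exp(-n^{\alpha/2}/8)$.

Suppose none of these failures occurs. Then $g|_\rho$ depends on fewer than $2^t$ variables, and every vertex of the cube is consistent with $\rho$. So $j\in\mathrm{Rel}(g)$ requires $\xi_{j,\sigma_j}$ to be one of those variables.

Given $\rho$, these $m$ requirements are independent, and each holds with probability at most $2^{t+1}n^{-\alpha/2}\le n^{-\alpha/4}$. At least $m/8$ of them hold with probability at most $2^mn^{-\alpha m/32}$.

For large $n$, the four error terms sum to at most $4\cdot2^mn^{-\alpha^2m/32}\le n^{-\alpha^2m/40}$. ∎

### B.2 The Transcript Misses a Coordinate

Replace each AND or OR gate in $C_1,\dots,C_B$ by a chain of binary gates. Each new gate computes the AND or OR of some inputs of an original gate. So, once the earlier transcript bits are fixed, it is still computable in depth $d$ and size $S$.

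List the following functions of the input, which we call *probes*: the gates of $C_1$ in topological order, then $\tau_{\le1}$, then the gates of $C_2$, then $\tau_{\le2}$, and so on. There are at most $B(S+1)\le2nS$ probes. Each is a function of at most two earlier probes or input bits.

**Claim.** In the free cube, every probe $f$ satisfies

$$\Pr\big[|\mathrm{Rel}(f)|\ge m/2\big]\le3n^{-\alpha^2m/40}.\tag{B.1}$$

To prove this, let $\varphi$ be any Boolean function on the values of $f$. For a fixed string $a$, the event $\tau_{\le j}=a$ is the conjunction of the conditions $C_i(x,a_{<i})=a_i$ for $i\le j$. Split according to the part of the transcript that $f$ uses. This writes $\varphi\circ f$ as an OR of at most $2^B$ circuits of depth $d+O(1)$ and size $O(BS)$. So Lemma B.1 applies to $\varphi\circ f$.

Now choose $\varphi$ uniformly at random. For any fixed cube, each $i\in\mathrm{Rel}(f)$ belongs to $\mathrm{Rel}(\varphi\circ f)$ with probability at least $1/2$. A random fraction with mean at least $1/2$ is at least $1/4$ with probability at least $1/3$. Hence

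$$\Pr\big[|\mathrm{Rel}(\varphi\circ f)|\ge m/8\big]\ge\tfrac13\Pr\big[|\mathrm{Rel}(f)|\ge m/2\big].$$

This proves the claim.

Next consider the planted cube, and suppose $\mathrm{Rel}(\tau)=[m]$. Let $f$ be the first probe with $|\mathrm{Rel}(f)|\ge m/2$. An input bit has at most one relevant coordinate, and $\mathrm{Rel}(f)$ is contained in the union of the relevant sets of its two arguments. Therefore $|\mathrm{Rel}(f)|<m$.

Choose $i\notin\mathrm{Rel}(f)$. On the face $\{J:i\notin J\}$, the probe $f$ still depends on at least $m/2$ coordinates. For a fixed pair $(f,i)$, property (P2) bounds the probability of this event by (B.1). A union bound gives

$$\Pr_{\text{planted}}\big[\mathrm{Rel}(\tau)=[m]\big]\le6mnS\,n^{-\alpha^2m/40}.\tag{B.2}$$

### B.3 Cancellation

Let $\psi$ be the indicator of any set of transcripts. In the planted cube, consider

$$W=\sum_{J\subseteq[m]}(-1)^{m-|J|}\,\psi(\tau(X^J)).$$

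The signs of the proper subsets sum to $-1$. By (P1) and (P2),

$$\mathbb EW=\mathbb E\,\psi\big(\tau(A,F_A(\sigma))\big)-\mathbb E\,\psi\big(\tau(A,y)\big).$$

If some $i$ is outside $\mathrm{Rel}(\tau)$, then the terms for $J$ and $J\triangle\{i\}$ cancel, and $W=0$. In all cases $|W|\le2^m\le n$. By (B.2),

$$|\mathbb EW|\le6n^3S\,n^{-\alpha^2m/40}\le n^{4-3\alpha^2m/200}\le n^{-\alpha^2m/100},$$

where the last step uses $m\ge800/\alpha^2$. Taking the supremum over $\psi$ proves Theorem 3.2. ∎

## Appendix C. Proofs of the Separation Results

Each bit of $F_A(\sigma)$ is a parity of $m\le\log n$ table lookups. A lookup and a parity of this length both have polynomial-size DNFs. So the labels of the tree are computed from the tables and the key in depth $O(h)$ and size $T^{O(1)}$.

### C.1 Proof of Proposition 3.3

Set $\alpha=\epsilon/2$, $\gamma=\alpha^2/100$ and $c_1=\gamma/4$. For large $T$ we have $n\ge\sqrt T$ and $800/\alpha^2\le m\le\log n$. Also,

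$$n^{1-\alpha}\ge\tfrac12T^{1-\epsilon+\epsilon^2/4}\ge T^{1-\epsilon}\log^2T.$$

List the $T^{O(1)}$ internal nodes of the tree as $a_1,a_2,\dots$, with parents before children. In hybrid $i$, the children of $a_1,\dots,a_i$ receive independent uniform labels. All other labels are computed as in (3.1). The first $T-\kappa$ bits of the text follow the source in hybrid 0, and are uniform in the last hybrid.

Compare hybrids $i-1$ and $i$. Let $A$ be the table at the level of $a_i$, and let $y$ be the concatenated labels of its children. The label of $a_i$ is uniform and independent of the tables and of the other freshly drawn labels. It affects the first $T-\kappa$ bits only through $y$.

Fix the other tables and the other freshly drawn labels. The first $T-\kappa$ bits are then $\Phi(A,y)$, for a circuit $\Phi$ of depth $O(h)$ and size $T^{O(1)}$ that is the same in both hybrids. In hybrid $i-1$, we have $y=F_A(\sigma')$ for a uniform key $\sigma'$. In hybrid $i$, the string $y$ is uniform.

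Composing the process with $\Phi$ gives constant depth and size at most $T^{c_1m}+T^{O(1)}\le n^{\gamma m}$. By Theorem 3.2, consecutive hybrids have transcripts within distance $n^{-\gamma m}\le T^{-2c_1m}$. Summing over the hybrids gives $T^{O(1)-2c_1m}\le T^{-c_1m}$. ∎

### C.2 Proof of Theorem 3.1(a)

Let $t_1=\max(T-L,1)$. The latent model predicts uniformly before slot $t_1$. In that slot it writes $\kappa$ uniform bits, which it treats as the key. From then on it predicts table bits uniformly, and computes every other bit from the key and the tables.

The sampler copies the last $\kappa$ bits of the text into slot $t_1$, and writes nothing else. It has lookahead $L$, because $t_1+L\ge T$.

On a source text, the sampler is a point mass at some $z$ with $P(z,x)\ge2^{-(t_1-1)-H}$. Hence $\mathcal L_1\le T-L+H$. For $L=T$, the model generates (3.1) exactly, and the text determines the thought. ∎

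### C.3 Proof of Theorem 3.1(b)

Set $c=c_1/3$, $\theta=T/\log T$ and $t_0=T-\kappa-L$. If $t_0\le3\theta$, the claim follows from $\mathcal L_N\ge0$. So assume $t_0>3\theta$.

Let $\pi_t(z,x)$ be the probability that the circuit $P$ assigns to the token $x_t$ after $z_{\le t}$ and $x_{<t}$. Define

$$\ell_t=-\log\max(\pi_t,1/T)\in[0,\log T],\qquad\Lambda(z,x)=\sum_{t\le t_0}\ell_t.$$

The remaining factors of $P(z,x)$ are at most 1, so

$$P(z,x)\le2^{-\Lambda(z,x)}.\tag{C.1}$$

**Lemma C.1.** For $X\sim P_*$ and $Z\sim Q(\cdot|X)$,

$$\Pr[\Lambda(Z,X)\le t_0-3\theta]\le2T^{-c_1m}.$$

*Proof.* The quantity $\Lambda$ involves only the first $t_0$ slots. By Definition 2.3, we may replace the last $\kappa$ bits of the sampler's input by zeros without changing the law of $\Lambda$. The experiment then reads only the first $T-\kappa$ bits. We compare it with the same experiment on uniform bits.

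First consider uniform bits, and fix $z$. The probabilities of the two text tokens sum to at most 1. Hence

$$\mathbb E[2^{-\ell_t}\mid X_{<t}]\le\tfrac12(1+2/T),\qquad\text{so}\qquad\mathbb E\,2^{-\Lambda(z,X)}\le e^22^{-t_0}.$$

Markov's inequality and a union bound over $z$ give

$$\Pr_{\text{uniform}}[\exists z:\Lambda(z,X)\le t_0-\theta]\le e^22^{K-\theta}\le2^{-\theta/2}.\tag{C.2}$$

Next we estimate $\Lambda$ from a short transcript. Draw $k=\lceil\log^7T\rceil$ independent uniform positions $i_1,\dots,i_k\in[t_0]$, and put $\hat\Lambda=(t_0/k)\sum_j\ell_{i_j}$. For every $(z,x)$, Hoeffding's inequality gives

$$\Pr[|\hat\Lambda-\Lambda|\ge\theta]\le2\exp(-2\log^3T).\tag{C.3}$$

Fix these positions and the sampler's coins. By Lemma A.1, $O(b\log T)$ adaptive queries produce the thoughts in the first $t_0$ slots. Another $k(\log S+1)$ queries produce the labels of $P$ and the text bits at the sampled positions. This transcript determines $\hat\Lambda$.

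The process has at most $T^{1-\epsilon}\log^2T$ queries, constant depth, and size $T^{O(1)}S^2\le T^{c_1m}$. Apply Proposition 3.3 and average over the positions and coins. The probabilities of $\hat\Lambda\le t_0-2\theta$ in the two experiments differ by at most $T^{-c_1m}$.

Using (C.3) once in each experiment, and then (C.2), we obtain

$$\Pr_{P_*}[\Lambda\le t_0-3\theta]\le T^{-c_1m}+4\exp(-2\log^3T)+2^{-\theta/2}\le2T^{-c_1m}.\qquad∎$$

We now finish the proof of the theorem. By (C.1),

$$\frac1N\sum_i\frac{P(Z^{(i)},X)}{Q(Z^{(i)}|X)}\le2^{-\min_i\Lambda(Z^{(i)},X)}\cdot\frac1N\sum_i\frac1{Q(Z^{(i)}|X)}.$$

Given $X$, the last factor has expectation equal to the size of the support of $Q(\cdot|X)$, which is at most $2^K$. By Jensen's inequality, its expected logarithm is at most $K$.

Since $\Lambda\ge0$, Lemma C.1 and a union bound over the samples give

$$\mathcal L_N\ge(t_0-3\theta)(1-2NT^{-c_1m})-K\ge T-L-\kappa-3\theta-1-K.$$

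For large $T$ we have $\kappa+1+K\le\theta$, which proves (b). ∎

### C.4 Proof of Corollary 3.4

Fix the coins. By Lemma A.1, the sampled thoughts, the emitted token and $X_t$ form the transcript of a process covered by Proposition 3.3. On a uniform string, the emitted token is independent of $X_t$, so they agree with probability $1/2$. On the source, the probability is therefore at most $1/2+T^{-c_1m}$. Averaging over the coins proves the claim. ∎

### C.5 Proof of Theorem 4.2

Put $T'=T/R$. Concatenate $R$ independent copies of the source of length $T'$ with parameter $\epsilon/2$. This is allowed because $m\le\frac12\log T'$. The entropy is $R\cdot o(T')=o(T)$.

For part 1, use the explanatory system of Theorem 3.1(a) in each block. At the end of a block, every key used so far is visible, so the sampler is exact.

For part 2, note that $(T')^{1-\epsilon/2}\ge T^{1-\epsilon}$. Fix a block, and condition on the text and the sampled thoughts before it. By causality, the text of this block still has its original law. The conditional law of its thoughts is causal and does not depend on later blocks.

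Hard-wire the earlier text and thoughts, and replace later blocks by zeros. This gives a causal system on length $T'$ with constant depth and polynomial size. By Lemma C.1, its score $\Lambda$ is at least $T'-o(T')$, except with probability $T^{-\omega(1)}$.

A union bound makes this hold for all $R$ blocks and all $N$ samples, except with probability $o(1)$. Inequality (C.1) holds with the sum of the block scores. The last calculation of Section C.3 then gives $\mathcal L_N\ge T-o(T)$. ∎

## Appendix D. Proof of Theorem 4.1

In this appendix, entropies and losses are in nats. The numbers $K$ and $\Delta$, defined in bits, remain valid upper bounds. Put $t_r=rT/R$ and $U_r=X_{\le t_r}$. Block $r$ consists of the positions $t_r<t\le t_{r+1}$.

### D.1 Most Blocks Reveal Little About the Thoughts

For $u\in\Sigma^{t_r}$ with $\bar P(u)>0$, define

$$I_r(u)=\sum_{t\in\text{block }r}I(Z_{\le t};X_t\mid X_{<t},U_r=u),$$

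where mutual information is computed under $P$. The chain rule gives

$$\mathbb E_{\bar P}\Big[\sum_{r'\ge r}I_{r'}(U_{r'})\Bigm|U_r=u\Big]\le I(Z;X\mid U_r=u)\le K.\tag{D.1}$$

We transfer this bound to $P_*$ by the standard moment argument of Khas'minskii. Let $G=\sum_rI_r(U_r)$. Then

$$G^j\le j!\sum_{r_1\le\dots\le r_j}I_{r_1}(U_{r_1})\cdots I_{r_j}(U_{r_j}).$$

Condition on $U_{r_{j-1}}$ and apply (D.1) to the sum over $r_j$. Repeating this gives $\mathbb E_{\bar P}G^j\le j!K^j$, and hence $\mathbb E_{\bar P}e^{G/(2K)}\le2$. The variational inequality $\mathbb E_{P_*}f\le\mathrm{KL}(P_*\|\bar P)+\ln\mathbb E_{\bar P}e^f$ now yields

$$\sum_r\mathbb E_{P_*}I_r(U_r)\le2K(1+\Delta).\tag{D.2}$$

Let $\Delta_r(u)$ be the KL divergence of the law of block $r$ under $P_*(\cdot|u)$ from its law under $\bar P(\cdot|u)$. By the chain rule,

$$\sum_r\mathbb E_{P_*}\Delta_r(U_r)\le\Delta.\tag{D.3}$$

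### D.2 One of a Few Candidates Predicts Well

Put $J=M/\delta$. At the start of block $r$, with prefix $u$, draw $J$ independent *candidates* from $Q(\cdot|u)$. As the block is read, extend each candidate independently by the kernels $q$ of (2.1). At position $t$, a candidate with thoughts $z_{\le t}$ predicts $p(\cdot\mid z_{\le t},x_{<t})$.

For the analysis only, select one candidate by rejection sampling at the start of the block. Accept $z$ with probability $\min\{1,Q_*(z|u)/(MQ(z|u))\}$. Take the first accepted candidate, or the first candidate if none is accepted.

Each trial succeeds with probability at most $1/M$. So the law $\tilde Q$ of the selected thoughts satisfies

$$\tilde Q(z)\ge\big(1-(1-1/M)^J\big)\min\{Q_*(z|u),MQ(z|u)\}.$$

The minimum on the right sums to $1-\eta_M(u)$, and $(1-1/M)^J\le e^{-1/\delta}\le\delta$. Therefore

$$\mathrm{TV}(\tilde Q,Q_*(\cdot|u))\le\eta_M(u)+\delta.$$

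Given $u$, compare three joint laws of $z_{\le t_{r+1}}$ and the text of the block. All products below range over the block:

$$\begin{aligned}
\mu_1&=Q_*(z_{\le t_r}|u)\prod_tq(z_t|z_{<t},x_{<t})\,p(x_t|z_{\le t},x_{<t}),\\
\mu_2&=Q_*(z_{\le t_r}|u)\prod_tq(z_t|z_{<t},x_{<t})\,\bar P(x_t|x_{<t}),\\
\mu_3&=\tilde Q(z_{\le t_r})\prod_tq(z_t|z_{<t},x_{<t})\,P_*(x_t|x_{<t}).
\end{aligned}$$

The law $\mu_1$ is that of the model. The law $\mu_3$ is that of the selected candidate on source data.

By definition, $\mathrm{KL}(\mu_1\|\mu_2)=I_r(u)$. The laws $\mu_2$ and $\mu_3$ both draw the initial thoughts and the text independently, and then apply the same kernel. Pinsker's inequality therefore gives

$$\mathrm{TV}(\mu_1,\mu_3)\le\sqrt{I_r(u)/2}+\eta_M(u)+\delta+\sqrt{\Delta_r(u)/2}.$$

Abbreviate the three next-token laws as $p_t$, $\bar P_t$ and $P_{*,t}$. For each $t$ in the block, Pinsker's and Jensen's inequalities give

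$$\mathbb E_{\mu_1}\mathrm{TV}(p_t,\bar P_t)\le\sqrt{I_r(u)/2},\qquad\mathbb E_{\mu_3}\mathrm{TV}(\bar P_t,P_{*,t})\le\sqrt{\Delta_r(u)/2}.$$

Changing the measure in the first expectation costs at most $\mathrm{TV}(\mu_1,\mu_3)$. Hence

$$\mathbb E_{\mu_3}\mathrm{TV}(p_t,P_{*,t})\le\sqrt{2I_r(u)}+\sqrt{2\Delta_r(u)}+\eta_M(u)+\delta.$$

Average over all positions and over the source. By (D.2), (D.3) and the hypotheses, the result is at most

$$2\sqrt{K(1+\Delta)/R}+\sqrt{2\Delta/R}+2\delta\le6\delta.$$

Now replace every prediction by $(1-\delta)p_t+\delta/|\Sigma|$. This adds at most $\delta$ to the total variation, and puts each token loss in $[0,\lambda]$, where $\lambda=\ln(|\Sigma|/\delta)$. For distributions $\mu,\nu$ with $\nu\ge\delta/|\Sigma|$,

$$\mathrm{KL}(\mu\|\nu)\le\sum_{\mu>\nu}\Big[(\mu-\nu)\ln\frac\mu\nu+\nu\ln\frac\mu\nu\Big]\le(1+\lambda)\,\mathrm{TV}(\mu,\nu).$$

The selected prediction at position $t$ depends only on $X_{<t}$ and independent coins. So the selected candidates have expected total log loss at most

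$$H(P_*)+7\delta(1+\lambda)T.\tag{D.4}$$

### D.3 Following the Best Candidate

The model need not compute the rejection step. It competes with all candidates at once, using very little feedback.

Put $E=\lceil\delta^{-2}\ln J\rceil$. The upper bound on $R$ gives $E\le T/R$. Divide a block into $E$ epochs of length $s=\lceil T/(RE)\rceil$, padding at the end with positions of zero loss. Then $Es\le2T/R$.

In epoch $e$, choose one uniformly random position. For each candidate $j$, record a random bit $\beta_{e,j}$ whose mean is its loss at that position divided by $\lambda$. Throughout epoch $e$, follow one candidate drawn with probabilities

$$w_{e,j}\propto(1-\delta)^{\sum_{e'<e}\beta_{e',j}}.$$

The weighted majority bound [16] states that, for $\delta\le1/2$, every array of bits and every $j^*$,

$$\sum_e\sum_jw_{e,j}\beta_{e,j}\le(1+\delta)\sum_e\beta_{e,j^*}+\frac{\ln J}\delta.$$

The right side is at most $\sum_e\beta_{e,j^*}+2\delta E$.

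Condition on the text, the candidates and the selected index $j^*$. Then $\lambda s\,\mathbb E\beta_{e,j}$ is the total loss of candidate $j$ in epoch $e$, and $w_e$ is independent of $\beta_e$. Take expectations and multiply by $\lambda s$. The procedure loses at most $2\delta\lambda Es\le4\delta\lambda T/R$ more than candidate $j^*$ on the block.

Together with (D.4), its expected total loss is at most

$$H(P_*)+11\delta(1+\lambda)T.$$

All coins are independent of the text, so some fixed choice of them achieves this bound. Fix that choice. The prediction at each position is now a deterministic function of $x_{<t}$.

### D.4 Implementation by Deterministic Thoughts

The new model stores its work as records of the form (address, value). There are three kinds.

1. **The $i$-th thought token of candidate $j$ in block $r$, with its slot.** At a position $t$ of the block, Lemma A.1 computes this record from the preceding ones, or determines that no further token occurs in slots up to $t$. There are at most $RJb$ such records.

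2. **The bit $\beta_{e,j}$ of block $r$.** Once the sampled position has been read, this bit is a fixed function of its text token and of the label of $P$ for that candidate. There are at most $REJ$ such records.

3. **The gates of a circuit that chooses the candidate for an epoch.** The cumulative probabilities of $w_e$ are rationals with $\mathrm{poly}(J,E)$ bits. The fixed coin can be replaced by a rational of polynomial bit length without changing its comparisons with any of them. So the choice has a Boolean circuit of size $\mathrm{poly}(J,E)$ in the recorded bits. Its gates are evaluated one record at a time.

All records can be given one common length $O(\log(TM/\delta))$. Looking up an address among them takes constant depth.

At each step, the model checks in parallel which records of the current block are unwritten and can now be computed. If there are any, it writes the first one. This record is a function of the completed records and the text read so far, so it can be written one token at a time. If there are none, the model evaluates $P$ on the chosen candidate and outputs the smoothed prediction on $\Sigma$.

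Each step uses parallel copies of $P$ and $Q$, with a constant number of layers before and after them. So the depth is $d+O(1)$ and the size is $\mathrm{poly}(S,T,M/\delta)$. The total number of thought tokens is at most $Rb\log T\cdot\mathrm{poly}(M/\delta)$. The construction does not depend on which gates $P$ and $Q$ use.

The thoughts are deterministic, so $\mathcal L_1$ with the identity sampler equals the log loss bounded in Section D.3. Since $1+\lambda=\ln(e|\Sigma|/\delta)$, converting to bits proves Theorem 4.1. ∎
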